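# Leave-Some-Out Bandwidth Selection for Kernel Density Estimation under $L^p$ Loss: Exact Smoothness Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Under squared error loss, leave-one-out cross-validation selects an asymptotically optimal bandwidth for a kernel density estimator at every bounded density. We determine when any selector can be optimal under $L^p$ loss, $1\le p<\infty$. The kernel is a symmetric, compactly supported Lipschitz density, and the unknown density is supported on $[0,1]$ and lies in a Hölder ball of order $s$. Optimality means that the loss is within a factor $1+o(1)$ of the smallest loss over all bandwidths, in probability and uniformly over the ball.

If $p$ is an even integer, an optimal selector exists if and only if $s>2(p-2)/(p-1)$, and a criterion that leaves out $p-1$ observations provides one. For every other $p$, an optimal selector exists if and only if $s\ge2$. It can again be obtained by leaving observations out.

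Strictly below the threshold, every selector fails at some fixed density, along a subsequence of sample sizes. For these kernels, therefore, Stone's optimality theorem has no analogue for any $p\ne2$, and the factor 3 in the universal $L^1$ bound of Devroye and Lugosi cannot be lowered to 1.

*AMS subject classification:* Primary 62G07, Secondary 62G20

*Keywords and phrases:* Cross-validation; density estimation; leave-some-out estimator; lower bound; smoothing parameter selection.

## 1 Introduction

Leave-one-out cross-validation has an unusually strong guarantee in kernel density estimation. Stone (1984) proved that, under integrated squared error, it is asymptotically as good as the best bandwidth at every bounded density.

Altman and Léger (1995) examined why the method works, by studying a criterion for distribution functions that does not. They concluded that leaving an observation out is a device for removing bias from an estimate of risk. They found that the estimator and any proxy for the unknown function should use disjoint sets of observations, and they warned that success in one problem says little about the next. This raises a general question. For which losses can some amount of leaving out produce an optimal bandwidth? When it cannot, does the fault lie with the criterion or with the problem?

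We answer this question for $L^p$ loss in univariate density estimation, with a symmetric, compactly supported Lipschitz probability kernel. Over a Hölder ball of order $s$ of densities supported on $[0,1]$, the answer is as follows.

| Loss | An optimal selector exists if and only if | Observations left out |
|---|---|---|
| $p=2$ | $s>0$ | $1$ |
| $p=4,6,8,\dots$ | $s>2(p-2)/(p-1)$ | $p-1$ |
| any other $p\ge1$ | $s\ge2$ | a number allowed to grow with $n$ |

The negative half applies to all selectors. Thus whenever the optimal bandwidth can be found at all in this setting, a leave-some-out criterion finds it.

Earlier results for $p\ne2$ are of two kinds. For smooth densities, Hall and Wand (1988) obtained an asymptotically optimal $L^1$ bandwidth by plug-in. Without smoothness, the known guarantees lose a constant factor. Devroye and Lugosi (1996) constructed a bandwidth whose $L^1$ risk is asymptotically at most 3 times the optimum for every density. Goldenshluger and Lepski (2011) proved $L^p$ oracle inequalities with leading constants greater than one. Bousquet, Kane and Moran (2019) showed that the factor 3 is unavoidable when choosing between arbitrary candidate densities in $L^1$, but their candidates are not kernel estimates computed from the sample. We know of no published proof that some factor greater than one is unavoidable in bandwidth selection.

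Several of our tools are borrowed. Priors with matching moments, approximation of $|u|^p$, and the special role of even exponents appear in the work of Lepski, Nemirovski and Spokoiny (1999) on estimating norms. Unbiased estimation of polynomial functionals of a density was studied by Hall and Marron (1987) and Kerkyacharian and Picard (1996). Scores that use several observations were studied by Casalaina-Martin et al. (2017). Selection differs from estimating a norm, since only differences of losses matter and the candidates are tied to the data and to the unknown density.

Section 2 introduces the criteria and states their optimality. Section 3 gives the matching negative results, and Section 4 discusses what remains open. The proofs are in the appendix.

## 2 The leave-$d$-out procedure

Let $X_1,\dots,X_n$ be independent with density $f$, and let
$$\hat f_h(x)=n^{-1}\sum_{i=1}^n k_h(x-X_i),\qquad k_h(x)=h^{-1}k(x/h).$$
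Fix $1\le p<\infty$. The loss and the risk are
$$L(h)=\|\hat f_h-f\|_p,\qquad R(h)=[E\,L(h)^p]^{1/p}.$$
For $s>0$ and $j=\lceil s\rceil-1$, the Hölder norm on the line is
$$\|f\|_{(s)}=\sum_{i\le j}\|f^{(i)}\|_\infty+\sup_{x\ne y}\frac{|f^{(j)}(x)-f^{(j)}(y)|}{|x-y|^{s-j}}.$$
We make two assumptions throughout.

**(A.1)** The kernel $k$ is a Lipschitz probability density, symmetric about 0, that vanishes outside $[-1,1]$.

**(A.2)** The density belongs to $\mathcal F_s$, the set of densities that vanish outside $[0,1]$ and satisfy $\|f\|_{(s)}\le M$. The radius $M$ is large enough that $\mathcal F_s$ contains an infinitely differentiable density of norm less than $M$.

A *selector* is any sequence of positive statistics $\hat h=\hat h_n$, possibly randomized. It is *optimal on $\mathcal F_s$* if, for every $\varepsilon>0$,
$$\sup_{f\in\mathcal F_s}P_f\Big(L(\hat h)>(1+\varepsilon)\inf_{h>0}L(h)\Big)\to0. \tag{2.1}$$
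Define
$$s_p=\begin{cases}2(p-2)/(p-1),&p\text{ an even integer},\\ 2,&\text{otherwise}.\end{cases}$$
We write $h_n=n^{-1/5}$ and $e_n=h_n^2$ for the orders of the optimal bandwidth and loss at a smooth density.

Let $q$ be an even integer. In the binomial expansion of $\int(\hat f_h-f)^q$, the term $\int f^q$ is free of $h$. The other terms contain $f^j$ with $j\le q-1$. We give each of these $j$ factors its own proxy, $k_H(\cdot-X_i)$, based on a single left-out observation and a small bandwidth $H$.

For a set $S$ of $d\ge q-1$ indices, let $\hat f_{h,-S}$ be the kernel estimator computed from the other $n-d$ observations. Put $U_{0,S}=1$ and
$$U_{j,S}(x)=\binom dj^{-1}\sum_{A\subset S,\ |A|=j}\ \prod_{i\in A}k_H(x-X_i).$$
The leave-$d$-out criterion is
$$CV_q(h)=\binom nd^{-1}\sum_{|S|=d}\ \sum_{j=0}^{q-1}(-1)^j\binom qj\int \hat f_{h,-S}(x)^{q-j}\,U_{j,S}(x)\,dx. \tag{2.2}$$

**Theorem 1** *Let $p$ be an even integer and $d=p-1$. Take $H=h_n^{(p-1)/(p-2)}\log^2n$ if $p\ge4$, and $H=\exp(-n)$ if $p=2$. Let $\hat h$ minimize $CV_p(h)$ over the bandwidths*
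$$h=(1+1/\log n)^{-i},\quad i=0,1,\dots,\qquad h\ge\max(H,\,n^{-1}\log^4n).$$
*Under (A.1) and (A.2), $\hat h$ is optimal on $\mathcal F_s$ for every $s>s_p$.*

This selector does not use $s$ or $M$. For $p=2$ and $H\to0$, (2.2) becomes the least squares criterion of Rudemo (1982) and Bowman (1984), and the theorem is a uniform version, in probability, of Stone's result.

**Remark 1** The threshold comes from two demands on the proxy. Its bias, of order $H^s$, must be small compared with $e_n$. The noisiest part of the criterion that depends on $h$ involves $p-1$ proxies, and its relative variance is at most of order $H(h_n/H)^{p-1}$. Both quantities can be made negligible when $s>s_p$.

For other exponents we combine the criteria $CV_q$.

**Theorem 2** *Let $1\le p<\infty$ and $s\ge2$, and assume (A.1) and (A.2). There are nonrandom choices of $d$, $H$, coefficients $a_q$ and a finite grid of bandwidths, all depending on $n$, such that the minimizer over the grid of*
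$$\sum_{q\text{ even},\ 2\le q\le d+1}a_q\,e_n^{-q}\,CV_q(h) \tag{2.3}$$
*is optimal on $\mathcal F_s$.*

**Remark 2** The number $p-1$ is forced if exact unbiasedness is required. Suppose that a statistic of $d$ observations is unbiased for $\|g-f\|_p^p-\|f_0-f\|_p^p$, where $g$ and $f_0$ are fixed densities. Take $f=f_0+\tau\psi$, with $\int\psi=0$ and with $\psi$ supported where $f_0$ is bounded below and $g-f_0$ is a positive constant. The expectation of the statistic is a polynomial in $\tau$ of degree at most $d$. Near $\tau=0$, the target is an analytic function minus $|\tau|^p\|\psi\|_p^p$, so $p$ must be even. For even $p\ge4$, the coefficient of $\tau^{p-1}$ is nonzero whenever $\int\psi^{p-1}\ne0$, so $d\ge p-1$.

## 3 Limits on Every Selector

Remark 2 excludes only unbiased criteria. The next theorem shows that below the threshold no method succeeds, even if we ask for optimality at one density at a time.

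**Theorem 3** *Let $p\ne2$ and $0<s<s_p$, and assume (A.1) and (A.2). There is a constant $\gamma>0$, depending only on $p$ and $s$, with the following property. For every selector $\hat h$ there is a density $f\in\mathcal F_s$, not depending on $n$, such that*
$$\limsup_{n\to\infty}P_f\Big(L(\hat h)\ge(1+\gamma)\inf_{h>0}L(h)\Big)\ge\gamma$$
*and*
$$\limsup_{n\to\infty}\frac{E_fL(\hat h)}{\inf_{h>0}E_fL(h)}\ge1+\gamma^2 .$$

For even $p$, uniform optimality also fails at the threshold itself.

**Theorem 4** *Let $p\ge4$ be an even integer and $s=s_p$. Under (A.1) and (A.2), no selector is optimal on $\mathcal F_s$.*

The four theorems give the classification stated in the introduction.

**Corollary** *Under (A.1) and (A.2), a selector that is optimal on $\mathcal F_s$ exists if and only if either $p$ is an even integer and $s>2(p-2)/(p-1)$, or $p$ is not an even integer and $s\ge2$.*

**Remark 3** The proofs add to a smooth density an oscillation of height $e_n$, on a scale much finer than $h_n$. The kernel averages the oscillation away, but it remains in the error $\hat f_h-f$. Under squared error it adds, asymptotically, a constant to the loss and leaves the best bandwidth unchanged. Under any other $L^p$ loss, the distribution of its heights moves the best bandwidth. The sample reveals only the first few moments of that distribution, and the number it can reveal is governed by $s$.

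**Remark 4** With $p=1$, Theorem 3 shows that no selector has asymptotic risk ratio 1 at every density. This holds even among compactly supported densities of Hölder order $s$, for any fixed $s<2$.

## 4 Discussion

Altman and Léger's advice, to keep the estimator and the proxy on disjoint observations, extends to every even power of the error. Each factor of the unknown density needs its own observation. Squared error is the one case in which only a single factor appears, so that the proxy's bandwidth can be sent to zero without cost. For $p\ne2$ the proxy must be smoothed, and the resulting smoothness requirement turns out to bind every other selector as well.

Several questions remain. We have not found the smallest achievable ratio below the threshold, and the constant $\gamma$ is not explicit. At $s=s_p$ with $p$ even, we have excluded uniform optimality but not optimality at each fixed density. Theorems 1 and 2 are statements in probability, and they do not prescribe tuning constants for small samples. Higher order kernels and multivariate densities are not treated. Finally, the negative results concern densities. The oscillations become much smaller after integration, so the argument does not carry over to distribution functions.

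## 5 Appendix

Positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, $h$ or $H$, and all bounds are uniform over the densities considered. Write
$$b_h=k_h*f-f,\qquad \xi_h=\hat f_h-k_h*f,\qquad \mathcal H_n=[1/(8Mn),\,2\|k\|_\infty].$$
For $h\in\mathcal H_n$ these functions vanish outside a fixed bounded interval $\Delta$. On $\mathcal F_s$ we have $\|b_h\|_\infty\le Ch^{\min(s,2)}$.

If $f\le M$ and $\tilde k$ is bounded and vanishes outside $[-1,1]$, Rosenthal's (1970) inequality gives, for $q\ge1$ and $h\in\mathcal H_n$,
$$E\Big|n^{-1}\sum_i\tilde k_h(x-X_i)-\tilde k_h*f(x)\Big|^q\le C_q(nh)^{-q/2}. \tag{5.1}$$

**Lemma 1** *The following hold uniformly over densities $f\le M$ that vanish outside $[0,1]$.*

*(a) If $h\notin\mathcal H_n$, then $L(h)\ge1/2$. If $h\in\mathcal H_n$, then*
$$c\{\|b_h\|_p+h^2+(nh)^{-1/2}\}\le R(h)\le\|b_h\|_p+C(nh)^{-1/2}.$$
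*In particular $R(h)\ge ce_n$.*

*(b) If $h,h'\in\mathcal H_n$ and $h\le h'\le(1+\eta)h$ with $\eta\le1$, then $|R(h')-R(h)|\le C\eta R(h)$.*

*(c) $\sup_{h\in\mathcal H_n}|L(h)/R(h)-1|\to0$ in probability.*

**Proof:** (a) If $h<1/(8Mn)$, then $\hat f_h$ vanishes off a set of probability at most $1/4$ under $f$. If $h>2\|k\|_\infty$, then $\int_0^1\hat f_h\le1/2$. In either case $L(h)\ge\int_0^1|\hat f_h-f|\ge1/2$.

Now let $h\in\mathcal H_n$. The upper bound follows from (5.1). Jensen's inequality gives $R(h)\ge\|b_h\|_p$. Since $\int x^2b_h=h^2\mu_2$, where $\mu_2=\int x^2k$, we have $\|b_h\|_p\ge ch^2$. For small $h$,
$$\int E\xi_h^2\ge(\|k\|_2^2/h-M)/n\ge c/(nh).$$
Hölder's inequality and (5.1) with $q=4$ then give $\int E|\xi_h|\ge c(nh)^{-1/2}$. Also $\int E|\xi_h|\le C\{R(h)+\|b_h\|_p\}\le CR(h)$. For $h$ bounded away from zero, the term $h^2$ already gives the required bound.

(b) Let $\delta$ be the unit mass at 0, and let $\Psi(x)=\int(y-|x|)_+k(y)\,dy$, so that $\Psi''=k-\delta$. If $k^\wedge$ denotes the Fourier transform of $k$, the measure $\mu=\delta-k+\Psi$ has transform $(1-k^\wedge(\omega))(1+\omega^{-2})$. This is positive everywhere, including at 0, and tends to 1 at infinity. By Wiener's lemma, $\mu$ has a convolution inverse $\mu^{-1}$ of finite total variation.

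For $1\le\tau\le2$, put $\zeta=\mu^{-1}*\{\tau\Psi(\cdot/\tau)-\Psi-(k_\tau-k)\}$. Taking Fourier transforms shows that $k_\tau-k=\zeta*(k-\delta)$, and the Lipschitz property gives $\|\zeta\|_1\le C(\tau-1)$. Rescaling by $h$ and convolving with $f$ yields
$$\|b_{h'}-b_h\|_p\le C\eta\|b_h\|_p. \tag{5.2}$$
Next, $\partial k_t/\partial t=-t^{-1}\tilde k_t$, where $\tilde k=k+xk'$ is bounded. Integrate over $t$ and use (5.1). For $q\ge p$ we obtain
$$E\sup_{h\le h'\le(1+\eta)h}\|\xi_{h'}-\xi_h\|_p^q\le C\eta^q(nh)^{-q/2}. \tag{5.3}$$
Part (b) follows from (5.2), (5.3) and (a).

(c) Let $L_i$ be the loss when $X_i$ is replaced by an independent copy $X_i'$. The Efron–Stein inequality states that $\operatorname{Var}L\le\sum_iE(L-L_i)_+^2$ (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). Let $p'$ be conjugate to $p$. Choose $g$ supported on $\Delta$ with $\|g\|_{p'}\le1$ and $L=\int g(\hat f_h-f)$. With $G=k_h*g$,
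$$L-L_i\le\{G(X_i)-G(X_i')\}/n.$$
Cut $\Delta$ into cells of length $h$, and let $g_l$ be the $L^{p'}$ norm of $g$ on cell $l$ and its two neighbors. On that cell $|G|\le Ch^{-1/p'}g_l$. Moreover $\sum_lg_l^2\le Ch^{-(1-2/p')_+}$. The largest number of the points $X_i,X_i'$ in any one cell has expectation at most $C(nh+\log n)$, by a Chernoff bound. With $\vartheta=\min(1,2/p)$, it follows that
$$\operatorname{Var}L(h)\le C\,h^{\vartheta}(nh)^{-1}\log n\le Cn^{-c}R(h)^2 .$$
For the last step, use $R^2\ge c/(nh)$ when $h\le n^{-1/10}$ and $R^2\ge ch^4$ otherwise.

By (5.1), $EL^{2p}\le CR^{2p}$. Interpolation gives $(E|L-EL|^p)^{1/p}=o(R)$, and hence $EL/R\to1$ uniformly in $h$. Cover $\mathcal H_n$ by a geometric grid of ratio $1+\eta$, with $\eta=1/\log n$. It has $O(\log^2n)$ points. Chebyshev's inequality controls $L/R$ at the grid points. Between them use (b), (5.2), and (5.3) with $q=\max(p,3)$. ∎

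Let $R^*=\min_{h\in\mathcal H_n}R(h)$. On $\mathcal F_s$, with $s'=\min(s,2)$, we have $R^*\le Cn^{-s'/(2s'+1)}\to0$. Lemma 1 therefore gives
$$\inf_{h>0}L(h)/R^*\to1\quad\text{in probability, uniformly on }\mathcal F_s. \tag{5.4}$$

**Lemma 2** *Fix an even $q\ge2$ and $d\ge q-1$. Let $f\le M$ vanish outside $[0,1]$, and put $f_H=k_H*f$. For $\max(H,1/n)\le h\le1$, let*
$$T_q(h)=\int E(\hat f_{h,-S}-f_H)^q,\qquad r=(nh)^{-1/2}+\|k_h*f-f_H\|_q .$$
*There is a random variable $V_q$, not depending on $h$, such that*
$$E\{CV_q(h)-V_q-T_q(h)\}^2\le Cr^{2q}\Big[\frac1{nh}+\sum_{j=1}^{q-1}\frac{H^{\min(1,2j/q)}}{(nHr^2)^j}\Big].$$

**Proof:** Write $m=n-d$, $\sigma=(nh)^{-1/2}$ and $b=k_h*f-f_H$. We expand the $q$th moment of $\hat f_{h,-S}(x)-f_H(x)$ in cumulants. The first cumulant is $b(x)=E(k_h-k_H)(x-X)$. The cumulant of order $v\ge2$ is a fixed linear combination of products
$$m^{1-v}\prod_{i=1}^lE\,k_h(x-X)^{v_i}=m^{1-v}h^{l-v}\prod_{i=1}^lE\,(k^{v_i})_h(x-X),\qquad \sum v_i=v .$$
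The prefactor is at most $(mh)^{1-v}\le C\sigma^v$. Hence $T_q(h)$ is a sum of boundedly many monomials
$$O(\sigma^{q-a})\int_\Delta b(x)^a\prod_{i=1}^lE\,(k^{v_i})_h(x-X)\,dx,\qquad a+l\le q. \tag{5.5}$$
The coefficients do not depend on the distribution of $X$, and the expansion is valid for every distribution on $[0,1]$.

Let $W$ be the U-statistic for $\int f_H^q$ based on the whole sample. Then $CV_q(h)+W$ is symmetric in the observations and unbiased for $T_q(h)$ under every such distribution. Symmetric unbiased estimators are unique (Halmos, 1946). So $CV_q(h)+W$ is the sum of the U-statistics for the monomials (5.5).

Apply the Hoeffding decomposition to each of these. A component of order $o\ge1$ is obtained by keeping $o$ of the arguments and integrating out the rest. Its second moment is at most $Cn^{-o}$ times the second moment of the resulting kernel. Suppose that it keeps $j$ of the factors $b$ and $i$ of the other factors. We have
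$$E|(k_h-k_H)(x-X)\,(k_h-k_H)(y-X)|\le C\,\Pi(x-y),$$
where
$$\Pi(z)=h^{-1}I(|z|\le2h)+H^{-1}I(|z|\le2H).$$
Each other factor contributes at most $C/h$ to this second moment if it is kept, and is bounded if it is integrated out. The second moment of the component is therefore at most
$$C\sigma^{2(q-a)}(nh)^{-i}n^{-j}\iint_{\Delta^2}|b(x)b(y)|^{a-j}\,\Pi(x-y)^j\,dx\,dy. \tag{5.6}$$

If $j=0$, then $i\ge1$, and (5.6) is at most $Cr^{2q}/(nh)$.

Suppose $1\le j\le q-1$. The function $|b|^{a-j}$ has norm at most $C\|b\|_q^{a-j}$ in $L^{q/(q-j)}(\Delta)$. For $w\le1$, Young's inequality gives
$$\iint_{\Delta^2}|b(x)b(y)|^{a-j}I(|x-y|\le2w)\,dx\,dy\le Cw^{\min(1,2j/q)}\|b\|_q^{2(a-j)} .$$
Since $w^{\min(1,2j/q)-j}$ is nonincreasing in $w$, (5.6) is at most
$$Cr^{2(q-j)}H^{\min(1,2j/q)}(nH)^{-j},$$
which is the $j$th term of the claimed bound.

The case $j=q$ occurs only for the monomial $\int b^q$, whose kernel is $\int\prod_{i=1}^q(k_h-k_H)(x-y_i)\,dx$. Subtract from it the kernel $\int\prod_ik_H(x-y_i)\,dx$, which is free of $h$. Every remaining term contains at least one factor $k_h$. The component of order $q$ of the remainder thus has second moment at most
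$$Cn^{-q}h^{-1}\iint_{\Delta^2}\Pi(x-y)^{q-1}\,dx\,dy\le Cr^2H(nH)^{-(q-1)}.$$
This is the term $j=q-1$ of the claimed bound. Take $V_q$ to be the component of order $q$ of $W$, minus $W$. ∎

**Proof of Theorem 1:** We may assume $s\le2$. The choice of $H$ and the condition $s>s_p$ give $\|f_H-f\|_p\le CH^s=o(e_n)$. Also
$$\|\hat f_h-\hat f_{h,-S}\|_p\le2d\|k_h\|_p/n\le C/(nh).$$
By Lemma 1(a), uniformly on the grid,
$$T_p(h)=\{1+o(1)\}R(h)^p,\qquad ce_n\le cR(h)\le r\le CR(h).$$
In particular $nHr^2\ge cH/h_n$.

Consider the bracket in Lemma 2. Its first term is at most $\log^{-4}n$. If $p=2$, the only other term is $O(h_n)$. If $p\ge4$, then $H\le h_n$ for large $n$, and the terms with $j\ge p/2$ are at most
$$CH(h_n/H)^{p-1}=C(\log n)^{-2(p-2)}\le C\log^{-4}n .$$
The terms with $j<p/2$ are at most $C(H^{2/p-1}h_n)^j\le Ch_n^{j/p}$.

The grid has $O(\log^2n)$ points. Chebyshev's inequality therefore gives
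$$\max_h\big|CV_p(h)-V_p-R(h)^p\big|\big/R(h)^p\to0$$
in probability, the maximum being over the grid. Hence $R(\hat h)$ is within a factor $1+o_P(1)$ of the minimum of $R$ over the grid.

By Lemma 1(a) and the bound on $R^*$, a minimizer of $R$ over $\mathcal H_n$ tends to zero and is at least $cn^{-1/(2s+1)}$. For $p\ge4$,
$$\frac{p-1}{5(p-2)}=\frac2{5s_p}>\frac2{5s}\ge\frac1{2s+1}.$$
Thus, for every even $p$, the minimizer lies within the range of the grid when $n$ is large. Lemma 1(b) gives $R(\hat h)/R^*\to1$ in probability. Lemma 1(c) and (5.4) complete the proof. ∎

**Proof of Theorem 2:** Since $R(h_n)\le Ce_n$, Lemma 1(a) provides a constant $A$ such that $R$ is minimized in $[h_n/A,Ah_n]$. Fix $0<\varepsilon<1/A$, put $H=\varepsilon h_n$, and take a geometric grid of ratio $1+\varepsilon$ in this interval.

There is an even polynomial $Q(u)=\sum a_qu^q$ such that
$$\big||u|^p-Q(u)\big|\le\varepsilon\exp(|u|)\quad\text{for all }u.$$
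This is a classical case of weighted approximation. Indeed, let a finite signed measure $\mu$ annihilate all the functions $u^j\exp(-|u|)$. The Fourier transform of $\exp(-|u|)\mu(du)$ is analytic in a strip and has all derivatives zero at the origin, so $\mu=0$. By the Hahn–Banach theorem, these functions span a dense subspace of $C_0(\mathbb R)$. Taking even parts gives $Q$. Let $d=\max(1,\deg Q-1)$.

For $h$ on the grid, put $Y(x)=\{\hat f_{h,-S}(x)-f_H(x)\}/e_n$. It has bounded mean and variance, and its centered summands are uniformly $o(1)$. Hence $E\exp|Y(x)|\le C$ for large $n$, with $C$ independent of $\varepsilon$. Since $\|f_H-f\|_\infty\le C\varepsilon^2e_n$,
$$\int_\Delta EQ(Y(x))\,dx=\{R(h)/e_n\}^p+O(\varepsilon)+o(1).$$

In Lemma 2 we now have $r\asymp e_n$ and $nHr^2\ge c\varepsilon$, so the bracket tends to zero for each fixed $q$ and $\varepsilon$. On the grid, the criterion (2.3) therefore equals $\{R(h)/e_n\}^p+O(\varepsilon)+o_P(1)$, up to a term free of $h$. By Lemma 1 and (5.4), its minimizer satisfies
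$$L(\hat h)\le(1+C\varepsilon)\inf_hL(h)$$
with probability tending to one, uniformly on $\mathcal F_s$. Here $C$ does not depend on $\varepsilon$. Letting $\varepsilon$ decrease to zero sufficiently slowly with $n$ proves the theorem. ∎

**A construction for Theorems 3 and 4.** From now on $p\ne2$, and *smooth* means infinitely differentiable on the line. Fix a smooth function $\chi$ vanishing outside $[0,1]$ such that
$$\int\chi=0,\qquad \chi_p:=\int\operatorname{sgn}(\chi)|\chi|^{p-1}\ne0 .$$
For example, let $\psi$ be smooth, positive on $(0,1)$ and zero elsewhere, and take $\chi(y)=2\psi(4y)-\psi(2y-1)$. Then $\chi_p=(2^{p-3}-\frac12)\int_0^1\psi^{p-1}$.

Let $g$ be a smooth density vanishing outside $[0,1]$. Let $\mathcal I$ be a finite union of disjoint closed intervals of equal length on which $g>0$. Let $\nu_0,\dots,\nu_N$ be probability measures on $[-a,a]$ with mean zero and with the same moments up to order $J\ge1$.

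Fix $t>1$ and cut $\mathcal I$ into cells $[x_l,x_l+H]$, where now $H/h_n^t\to1$. For a vector $u$ with $|u_l|\le a$, put
$$f_u(x)=g(x)+e_n\sum_lu_l\,\chi\Big(\frac{x-x_l}H\Big).$$
For large $n$ this is a smooth density, and
$$\|f_u-g\|_{(s)}\le C_s\,a\,h_n^{2-ts}, \tag{5.7}$$
where $C_s$ depends only on $s$ and $\chi$.

Let $B=\mu_2g''/2$ and $\sigma^2(x)=\|k\|_2^2g(x)$, and let $Z$ be standard normal. Define
$$\rho_i(\lambda)=\int\!\!\int_0^1\!\!\int E\big|\lambda^2B(x)+\lambda^{-1/2}\sigma(x)Z-v\chi(y)I(x\in\mathcal I)\big|^p\,d\nu_i(v)\,dy\,dx$$
and
$$\Gamma=\inf_{\lambda>0}\ \max_i\ \frac{\rho_i(\lambda)}{\min\rho_i}.$$
By Jensen's inequality and the symmetry of $Z$,
$$\rho_i(\lambda)\ge\max\Big\{\lambda^{2p}\!\int|B|^p,\ \ \lambda^{-p/2}E|Z|^p\!\int\sigma^p\Big\}. \tag{5.8}$$
The $\rho_i$ are therefore continuous and positive, and they tend to infinity at both ends of $(0,\infty)$. Consequently $\Gamma>1$ if they have no common minimizer.

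**Lemma 3** *For every selector and every $\Gamma'<\Gamma$,*
$$\sup_uP_{f_u}\Big(L(\hat h)^p>\Gamma'\inf_hL(h)^p\Big)\ge\frac1{N+1}-C\max_i\|\nu_i-\nu_0\|\,h_n^{(tJ-J-1)/2}-o(1).$$
*Here $\|\cdot\|$ is the total variation norm, and $C$ depends on the measures only through $a$ and $J$.*

**Proof:** Under hypothesis $i$, draw the $u_l$ independently from $\nu_i$, and then draw the sample from $f_u$. Let $P_i$ be the law of the sample.

*The limiting loss.* Let $h=\lambda h_n$, with $\lambda$ in a compact subset of $(0,\infty)$. Since $\int\chi=0$ and $k$ is Lipschitz,
$$\|k_h*(f_u-g)\|_\infty\le Ce_nH/h=o(e_n).$$
Thus, uniformly in $x$, $u$ and $\lambda$,
$$\frac{\hat f_h(x)-f_u(x)}{e_n}=\lambda^2B(x)+\frac{\xi_h(x)}{e_n}-\sum_lu_l\chi\Big(\frac{x-x_l}H\Big)+o(1).$$
Given $u$, the variable $\xi_h(x)/e_n$ has variance $\sigma^2(x)/\lambda+o(1)$, summands that are uniformly $o(1)$, and bounded moments of all orders. By the central limit theorem and uniform integrability, it may be replaced by $\lambda^{-1/2}\sigma(x)Z$ in the $p$th absolute moment, with a uniform error $o(1)$.

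After this replacement, the cells make independent contributions of size $O(H)$ to $R(h)^p/e_n^p$. The mean of the total converges to $\rho_i(\lambda)$, and the total is equicontinuous in $\lambda$. The law of large numbers and Lemma 1(c) give, for each $A>1$,
$$\sup_{1/A\le\lambda\le A}\big|L(\lambda h_n)^p/e_n^p-\rho_i(\lambda)\big|\to0 \tag{5.9}$$
in probability under hypothesis $i$. Also by Lemma 1, with probability tending to one, $L(\lambda h_n)\ge cA^{1/2}e_n$ for all $\lambda\notin[1/A,A]$, where $c$ does not depend on $A$.

*Distance between the hypotheses.* The probability of each cell does not depend on $u$. We may therefore condition on which observations fall in which cell, and the cells are then independent.

Consider a cell containing $n_l$ observations. Relative to $g$, its likelihood ratio under hypothesis $i$ is
$$\Lambda_i=\int\prod_{j=1}^{n_l}(1+vY_j)\,d\nu_i(v),\qquad Y_j=\frac{e_n\chi((X_j-x_l)/H)}{g(X_j)}.$$
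Under $g$, the $Y_j$ are independent, centered and bounded by $Ce_n$. Their elementary symmetric polynomials are orthogonal, and the one of degree $j$ has second moment at most $\binom{n_l}j(Ce_n^2)^j$. Since $\nu_0$ has mean zero, Jensen's inequality and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ give $\Lambda_0\ge\exp(-Cn_le_n^2)$.

The first $J$ moments agree, so the Kullback–Leibler divergence in this cell is at most
$$E_g\frac{(\Lambda_i-\Lambda_0)^2}{\Lambda_0}\le\|\nu_i-\nu_0\|^2\exp(Cn_le_n^2)\sum_{j>J}\binom{n_l}j(Ce_n^2)^j .$$
The count $n_l$ is binomial with success probability $\pi\le CH$. For $z\ge1$,
$$E\binom{n_l}jz^{n_l}\le\frac{(n\pi z)^j}{j!}\exp\{n\pi(z-1)\}.$$
Moreover $nHe_n^2=H/h_n\to0$. Summing over the $O(1/H)$ cells gives
$$KL(P_i,P_0)\le C\|\nu_i-\nu_0\|^2H^{-1}(H/h_n)^{J+1}\le C\|\nu_i-\nu_0\|^2h_n^{tJ-J-1}. \tag{5.10}$$

*Conclusion.* Take $A$ large. Let $E_i$ be the event that $\hat h/h_n\notin[1/A,A]$ or that $\rho_i(\hat h/h_n)\ge\Gamma\min\rho_i$. These events cover the sample space, so $P_0(E_i)\ge1/(N+1)$ for some $i$. Pinsker's inequality and (5.10) transfer this bound to $P_i(E_i)$, with the error stated in the lemma.

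Under hypothesis $i$, (5.9) and the bound following it show that $E_i$ implies $L(\hat h)^p>\Gamma'\inf_hL(h)^p$, apart from an event of probability $o(1)$. Finally, an average over $u$ is at most the supremum over $u$. ∎

In the remaining proofs, $\ell_j$ is the Legendre polynomial of degree $j$, normalized so that $|\ell_j|\le1$ on $[-1,1]$.

**Proof of Theorem 3:** Choose $J\ge1$ with $s<2J/(J+1)$, taking $J=p-2$ if $p$ is even. Choose $t$ with $(J+1)/J<t<2/s$. Then both (5.7) and the error term in Lemma 3 tend to zero. We need a value of $\Gamma$ that stays away from 1 as the starting density varies.

*Step 1: a fixed family of limits.* Fix a smooth $\varphi$ that vanishes outside $[0,1]$, has integral zero, and satisfies $\varphi''=1$ on a closed interval $I_0\subset(0,1)$. Put $D=\int_{[0,1]\setminus I_0}|\varphi''|^p$, which is positive. For a probability measure $\nu$, define
$$\bar\rho_\nu(\lambda)=\lambda^{-p/2}+D\lambda^{2p}+|I_0|\int\!\!\int_0^1|\lambda^2-v\chi(y)|^p\,dy\,d\nu(v).$$
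If $\nu$ has a density and bounded support, the derivative of the last term is
$$2p|I_0|\lambda^{2p-1}\int G(v/\lambda^2)\,d\nu(v),\qquad G(v)=\int_0^1\operatorname{sgn}(1-v\chi)\,|1-v\chi|^{p-1}\,dy.$$

The function $G$ is not almost everywhere equal to a polynomial of degree at most $J$. For $p=1$, it has different finite limits at $\pm\infty$. For $p>1$, $G(v)/|v|^{p-1}\to\mp\chi_p$ as $v\to\pm\infty$. A polynomial can behave in this way only if $p-1$ is an odd integer and its degree is $p-1$, and in that case $J=p-2$. It follows that, for some $a_0$, $G$ is not almost everywhere equal to such a polynomial on $[-a_0,a_0]$.

Let $\bar\lambda$ minimize $\lambda^{-p/2}+D\lambda^{2p}$. Put $a=a_0\bar\lambda^2$, and let $\nu_0$ be uniform on $[-a,a]$. By symmetry and convexity, the last term of $\bar\rho_{\nu_0}$ is nondecreasing in $\lambda$. So every minimizer $\lambda$ of $\bar\rho_{\nu_0}$ satisfies $\lambda\le\bar\lambda$.

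For such a $\lambda$, completeness of the Legendre polynomials gives a $j>J$ with
$$\int G(v/\lambda^2)\,\ell_j(v/a)\,d\nu_0(v)\ne0 .$$
Then $\lambda$ is not a stationary point of $\bar\rho_\nu$ for $d\nu=\{1+\ell_j(v/a)\}\,d\nu_0$. This probability measure has the same first $J$ moments as $\nu_0$.

The sets of minimizers of all these functions are compact and have empty intersection. Hence finitely many of the measures, say $\nu_0,\dots,\nu_N$, give functions $\bar\rho_i$ with no common minimizer. Thus
$$\bar\Gamma=\inf_\lambda\max_i\frac{\bar\rho_i(\lambda)}{\min\bar\rho_i}>1 .$$
Fix $\gamma>0$ with $(1+2\gamma)^p<\bar\Gamma$ and $2\gamma<1/(N+1)$. All these choices depend only on $p$ and $s$.

*Step 2: these limits occur near every smooth density.* Let $\mathcal S$ be the set of smooth densities in $\mathcal F_s$ of norm less than $M$. Take $g_0\in\mathcal S$ and a point $x_0$ with $g_0(x_0)>0$. For small $w>0$, put
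$$\theta=w^{-p/2}E|Z|^p\,\|k\|_2^p\int g_0^{p/2},\qquad \alpha=(\theta/w)^{1/p},\qquad \beta=\frac{2\alpha}{\mu_2w^2}.$$
Since $s<2$, there is an integer $K$ so large that $\omega=w/K$ satisfies $\beta\omega^{2-s}\le w$. Let
$$g(x)=g_0(x)+\beta\omega^2\sum_{j=0}^{K-1}\varphi\Big(\frac{x-x_0}\omega-j\Big).$$
Then $\|g-g_0\|_{(s)}\le Cw$, and $g\in\mathcal S$ for small $w$. In the construction preceding Lemma 3, let $\mathcal I$ be the union of the $K$ copies of $I_0$, and use the measures $\nu_i$ dilated by the factor $\alpha$.

We evaluate $\rho_i(w\lambda)$ for $\lambda$ in a compact set, as $w\to0$. Note that $\theta^{1/p}\asymp w^{-1/2}$.

On $[x_0,x_0+w]$, the bias term $(w\lambda)^2B$ equals $\alpha\lambda^2$ times the periodically repeated $\varphi''$, plus $O(w^2)$. The normal term has $L^p$ norm $O(w^{1/p-1/2})=o(\theta^{1/p})$ there. By Minkowski's inequality and $w\alpha^p=\theta$, this interval contributes $\theta\{\bar\rho_i(\lambda)-\lambda^{-p/2}+o(1)\}$.

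Outside this interval the bias term is $O(w^2)$, and the normal term contributes $\theta\{\lambda^{-p/2}+o(1)\}$. Therefore
$$\rho_i(w\lambda)/\theta\to\bar\rho_i(\lambda)$$
locally uniformly. By (5.8), we also have $\rho_i(w\lambda)/\theta\ge c(\lambda^{2p}+\lambda^{-p/2})$ for all $\lambda>0$ and small $w$. It follows that $\Gamma\to\bar\Gamma$ as $w\to0$.

Now fix $w$ small and apply Lemma 3 and (5.7). Arbitrarily close to $g_0$ in $\|\cdot\|_{(s)}$, and for arbitrarily large $n$, we find a density $f\in\mathcal S$ such that
$$P_f\Big(L(\hat h)>(1+2\gamma)\inf_hL(h)\Big)>2\gamma. \tag{5.11}$$

*Step 3: a single density.* Apply Step 2 repeatedly. This gives $f_j\in\mathcal S$ and $n_j\uparrow\infty$ such that (5.11) holds for $f_j$ at sample size $n_j$, and
$$\|f_{j+1}-f_j\|_{(s)}\le2^{-j}n_j^{-2}.$$
The limit $f$ belongs to $\mathcal F_s$ and satisfies $\|f-f_j\|_\infty\le n_j^{-2}$.

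At sample size $n_j$, the laws of the sample under $f$ and $f_j$ differ by at most $1/n_j$ in total variation. The losses relative to $f$ and $f_j$ differ by at most $n_j^{-2}$, for all $h$. By Lemma 1, $\inf_hL(h)\ge ce_{n_j}$ with probability tending to one. Thus (5.11) gives the first assertion of the theorem along $(n_j)$.

By (5.4), it follows that $E_fL(\hat h)\ge\{1+\gamma^2-o(1)\}R^*$ along the same sequence. Since $\inf_hE_fL(h)\le R^*$, the second assertion follows. ∎

**Proof of Theorem 4:** Let $J=p-2$ and $t=(J+1)/J$, so that $ts=2$. Take a smooth $g\in\mathcal F_s$ with $\|g\|_{(s)}<M$. There is a closed interval $\mathcal I$ on which $g>0$ and $g''<0$. By (5.7), we can choose $a$ so small that every $f_u$ belongs to $\mathcal F_s$ for large $n$.

Let $\nu_0$ be uniform on $[-a,a]$, and let $d\nu_1=\{1+\eta\,\ell_{p-1}(v/a)\}\,d\nu_0$ with $0<\eta\le1$. These measures have the same moments up to order $p-2$, and their moments of order $p-1$ differ by some $\delta_1\ne0$. Expanding the $p$th power gives
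$$\rho_1(\lambda)-\rho_0(\lambda)=\text{constant}-p\,\delta_1\,\chi_p\,\lambda^2\int_{\mathcal I}B .$$
The derivative of this difference never vanishes. Hence $\rho_0$ and $\rho_1$ have no common minimizer, and $\Gamma>1$ for every such $\eta$.

Since $tJ-J-1=0$, the lower bound in Lemma 3 is at least $1/2-C\eta-o(1)$, with $C$ independent of $\eta$. Choose $\eta$ with $C\eta\le1/4$, and then choose $1<\Gamma'<\Gamma$. This shows that (2.1) fails for every selector. ∎
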